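\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bG}{\overline{\mathcal{G}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
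\newcommand{\dd}{\mathrm{d}}

\title{Squaring Convergence Rates for Diffusion Models\\ via Target Tilting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most convergence guarantees for diffusion models bound the KL divergence between the forward and generative path laws, which is the gap in the evidence lower bound (ELBO). They then pass to total variation (TV) by Pinsker's inequality, at the price of a square root. We show that the approximation error of a likelihood-trained model does not have to pay this price. Take any forward process, with Gaussian or factorized reverse kernels. If the optimal ELBO gap is at most $G\le 1/2$ for the target and for all its reweightings by a factor of at most two, then the output has TV error $O(G\log(1/G))$, with an absolute constant. Every worst-case rate for the ELBO gap is therefore also a TV rate, up to a logarithm. We give two applications. First, the Hessian-accelerated DDPM has TV error $\widetilde O(d^2/T^2)$ after $T$ steps in dimension $d$, where the previous guarantee was $\widetilde O(d^{3/2}/T)$. We show that $d^2/T^2$ is attained as $T\to\infty$. Second, masked diffusion with one universal schedule has TV error $\widetilde O((\cI+1)/T)$, where $\cI$ is the mutual information between two random halves of the sequence. This rate is minimax optimal for random-order unmasking, up to logarithms. The proof identifies the sampling error with the derivative of the ELBO gap under a tilt of the target, and bounds that derivative by analytic continuation.
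\end{abstract}

\section{Introduction}

A diffusion model \cite{sohl,ho} reverses a fixed noising process with kernels from a simple family, such as Gaussians or product distributions. Even with perfect training, these kernels differ from the true posteriors. The standard analysis adds up the KL divergences of the individual steps \cite{chen23,benton,reeves}. The sum is the gap in the evidence lower bound (ELBO), and its square root bounds the error of the output in total variation (TV).

For the Denoising Diffusion Probabilistic Model (DDPM), the gap is $\widetilde O(d/T)$ \cite{benton}. Liang, Ju, Liang and Shroff \cite{source} studied a sampler that also matches the posterior covariance, using an estimate of the Hessian of the log-density. They bounded its gap by $\widetilde O(d^3/T^2)$ for broad classes of targets, which improves the TV guarantee from order $T^{-1/2}$ to order $T^{-1}$. They left the best dependence on $d$ open.

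However, Li and Yan \cite{liyan} later proved that the plain DDPM already has TV error $\widetilde O(d/T)$. This is smaller than the guarantee for the accelerated sampler, so these bounds do not show that the Hessian improves the samples. This leads to our first question.

\emph{Question 1: What is the true convergence rate of the Hessian-accelerated sampler, in both $T$ and $d$?}

The TV rate of Li and Yan equals the rate of the gap itself, with no square root. Their proof computes with Gaussian densities and is specific to one sampler. It does not explain the coincidence.

\emph{Question 2: Is there a general principle by which the TV error of a diffusion model is linear in its ELBO gap?}

We prove such a principle and use it to answer Question 1.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|c|c}
\textbf{Sampler} & \textbf{Target} & \textbf{Previous} & \textbf{This paper}\\ \hline
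Any regular kernels & Class with gap $\le A/T^p$ & $(A/\eps^2)^{1/p}$ (Pinsker) & $(A/\eps)^{1/p}$ (Thm~\ref{thm:main})\\ \hline
Hessian DDPM & Finite variance$^*$ & $d^{3/2}/\eps$ \cite{source} & $d/\sqrt\eps$ (Thm~\ref{thm:smooth})\\
Hessian DDPM & $\nabla^2\log q_0$ Lipschitz & $d^{3/2}/\eps$ \cite{source} & $d/\sqrt\eps$ (Thm~\ref{thm:smooth})\\
Hessian DDPM & Mixture of $N\le d$ Gaussians & $(dN)^{3/2}/\eps$ \cite{source} & $d/\sqrt\eps$ (Thm~\ref{thm:smooth})\\ \hline
Masked diffusion & Any law on $\cV^d$ & $\min\{\mathrm{TC},\mathrm{DTC}\}/\eps^2$ \cite{ccl,zhaocai} & $(\cI+1)/\eps$ (Thm~\ref{thm:mask})\\
 & & $d\log|\cV|/\eps$ \cite{ltsl} &
\end{tabular}
\caption{\em Number of steps sufficient for TV error $\eps$ with exact estimates, omitting logarithms. The class in the first row must be closed under bounded reweighting. TC and DTC are the total and dual total correlations, and $\cI\le\min\{\mathrm{TC},\mathrm{DTC}\}\le d\log|\cV|$. $(*)$ The error is measured against a slightly noised target.}
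\label{tab}
\end{table}

\subsection{Our Contributions}

Table~\ref{tab} summarizes the results.

\textbf{Removing the Square Root.} Theorem~\ref{thm:main} bounds the TV error of the likelihood-optimal model by a constant times $\sqrt{\cG\bG}\log(e+1/\bG)$. Here $\cG$ is the gap of the target, and $\bG$ bounds the gaps of its bounded reweightings. The forward process and the state spaces are arbitrary, and no smoothness is assumed. The bound is tight up to the logarithm. The estimation error keeps its usual square root.

\textbf{Sharp Rates for Two Samplers.} The Hessian-accelerated sampler has TV error $\widetilde O(d^2/T^2)$ on all three target classes of \cite{source}. Its rate is thus the square of the known DDPM rate. The bound is non-asymptotic, and a lower bound matches it as $T\to\infty$. For masked diffusion we obtain a first-order TV rate that adapts to the dependence among the tokens, again with a matching lower bound.

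\textbf{Analysis by Target Tilting.} The analysis in \cite{source} tilts each reverse kernel and expands the tilting factor. We tilt the target and differentiate the optimal training loss. The proof of Theorem~\ref{thm:main} uses no expansion in the step size, which is why it treats continuous and discrete models together.

\subsection{Related Works on Convergence Rates}

\textbf{Moment-Matched Samplers.} Optimal reverse covariances were studied in \cite{bao}, and a Hessian-based sampler with exact estimates was analyzed in \cite{lwcc}. After \cite{source}, Reeves and Pfister \cite{reeves} and Akhtar et al.\ \cite{akhtar} also showed that matching second moments makes the path KL of order $T^{-2}$. Through Pinsker's inequality these bounds give TV error of order $T^{-1}$. The closest precedents for Theorem~\ref{thm:main} are the first-order TV bounds for particular samplers in \cite{liyan,aghapour,ltsl}.

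\textbf{Other Sampling Algorithms.} One can also build new algorithms around the score. Jain and Yin \cite{jainyin} reach $\widetilde O(d/\sqrt\eps)$ evaluations by combining ODE and noising steps. Rejection sampling gives polylogarithmic dependence on $1/\eps$ \cite{ccdr}, and adaptive steps reduce the dependence on the dimension to $\sqrt d$ \cite{settling}. We do not improve these query complexities. Our subject is the accuracy of the trained Markov chain itself. Further references and the sources of our tools are in Appendix~\ref{app:related}.

\section{Preliminaries of Diffusion Models}

\subsection{Forward Process}

Let $X_0\sim Q_0$ be the data. A forward process is a Markov chain $X_0\to X_1\to\dots\to X_T$ on standard Borel spaces, whose transition kernels do not depend on $Q_0$. We write $Q$ for its joint law, $Q_t$ for its marginals and $Q_{t-1|t}$ for its reverse kernels.

\subsection{Reverse Process}

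For each $t$ and $x_t$, the model has a family $\cF_t(x_t)$ of candidate laws for $X_{t-1}$. The \emph{optimal reverse process} $P$ starts from $P_T=Q_T$ and uses the kernels
\[
P_{t-1|t}(\cdot|x_t)=\operatorname*{arg\,min}_{\rho\in\cF_t(x_t)}\KL{Q_{t-1|t}(\cdot|x_t)}{\rho}.
\]
These kernels maximize the population ELBO. They may be defined arbitrarily on $Q_t$-null sets. An \emph{estimated reverse process} $\hP$ has an arbitrary initial law $\hP_T$ and arbitrary kernels $\hP_{t-1|t}$. All kernels are taken to be measurable.

\subsection{Metrics}

We measure the output by $\TV(Q_0,\hP_0)=\sup_A|Q_0(A)-\hP_0(A)|$. The \emph{ELBO gap} and the \emph{estimation error} are
\[
\cG(Q_0)=\KL{Q}{P}=\sum_{t=1}^T\E_{Q_t}\KL{Q_{t-1|t}}{P_{t-1|t}},
\qquad
\cE=\sum_{t=1}^T\E_{Q_t}\KL{P_{t-1|t}}{\hP_{t-1|t}}.
\]
In $\cG(Q_0')$, the model is refitted to the target $Q_0'$, while the forward kernels and the families stay fixed. For the families considered below, $\cE$ is exactly the excess variational loss of the estimated kernels, provided they belong to the families.

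\section{Likelihood-Optimal Diffusion Samplers}

\subsection{Hessian-Accelerated Reverse Process}\label{sec:hess}

In $\R^d$, let $X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{\beta_t}Z_t$, with $\beta_t=1-\alpha_t$ and independent standard Gaussians $Z_t$. Put $\bar\alpha_t=\prod_{i\le t}\alpha_i$, and let $q_t$ be the density of $Q_t$. The best Gaussian kernel matches the posterior mean and covariance. By Tweedie's formula \cite[Lemma 8]{source}, these are
\begin{equation}\label{eq:sampler}
\mu_t(x)=\frac{x+\beta_t\nabla\log q_t(x)}{\sqrt{\alpha_t}},\qquad
\Sigma_t(x)=\frac{\beta_t}{\alpha_t}\bigl(I+\beta_t\nabla^2\log q_t(x)\bigr).
\end{equation}
The accelerated sampler of \cite{source} starts from $\cN(0,I)$ and uses \eqref{eq:sampler}, with estimates $s_t$ and $H_t$ in place of $\nabla\log q_t$ and $\nabla^2\log q_t$.

\subsection{Masked Reverse Process}\label{sec:mask}

Let $X_0\in\cV^d$ for a finite alphabet $\cV$, and fix a schedule $0=n_T<\dots<n_0=d$. Draw a uniform permutation $\pi$ of the positions. For $t\ge1$, the state $X_t$ consists of $\pi$ and the tokens at positions $\pi(1),\dots,\pi(n_t)$. A reverse step fills in the next $n_{t-1}-n_t$ positions independently. The optimal kernel draws each token from its conditional marginal given the revealed tokens, and $\cE$ is the total excess cross-entropy of the token predictor.

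\section{Convergence Bounds without the Square Root}

\subsection{Technical Assumption on the Reverse Kernels}

For a law $\nu$, a measurable function $g$ with $|g|\le1$, and $\theta\in(-1,1)$, define the \emph{tilt}
\[
\nu^\theta=\frac{1+\theta g}{1+\theta\bar g}\,\nu,\qquad \bar g=\E_\nu g .
\]
Throughout, $r=1/5$.

\begin{definition}[Regular Family]\label{def:reg}
Let $\cF$ be a family of laws and $\mathcal D$ a domain of laws that is closed under tilts. We call $\cF$ \emph{$K$-regular} on $\mathcal D$ if there is a map $\Pi:\mathcal D\to\cF$ such that the following hold for all $\nu\in\mathcal D$ and $|g|\le 1$.
\begin{enumerate}
\item[(R1)] $\KL{\nu}{\rho}=\KL{\nu}{\Pi\nu}+\KL{\Pi\nu}{\rho}$ for every $\rho\in\cF$.
\item[(R2)] The function $b(\theta)=(1+\theta\bar g)\KL{\Pi\nu^\theta}{\Pi\nu}$ on $[-r,r]$ is finite and extends holomorphically to a neighborhood of the disc $|\theta|\le r$. On this disc, $|b(\theta)|\le K\,b(r)$.
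\end{enumerate}
\end{definition}

Condition (R1) is the Pythagorean identity of exponential families \cite{csiszar}. It implies that $\Pi\nu$ minimizes $\KL{\nu}{\cdot}$ over $\cF$. Condition (R2) says that the gain from refitting depends analytically on the tilt.

\begin{assumption}[Regular Kernels]\label{ass:reg}
For every $t$ and $Q_t$-almost every $x_t$, the family $\cF_t(x_t)$ is $K$-regular on a domain containing $Q_{t-1|t}(\cdot|x_t)$.
\end{assumption}

The usual kernels satisfy this assumption in every dimension.

\begin{lemma}\label{lem:families}
There is an absolute constant $K$ for which the following families are $K$-regular:
\begin{enumerate}
\item[(a)] all laws on a given space;
\item[(b)] Gaussians with a fixed nonsingular covariance, on laws with finite second moment;
\item[(c)] all nonsingular Gaussians, on laws with finite and nonsingular covariance;
\item[(d)] finite products of the above, on laws whose marginals lie in the corresponding domains.
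\end{enumerate}
\end{lemma}

Item (d) includes factorized categorical kernels and Gaussians with learned diagonal or block-diagonal covariance. The proof is in Appendix~\ref{app:families}.

\subsection{Convergence Bounds}

\begin{theorem}[TV Error Is Linear in the ELBO Gap]\label{thm:main}
Suppose that Assumption~\ref{ass:reg} holds. Let $\cG=\cG(Q_0)$, and let $\bG>0$ satisfy
\[
\cG(Q_0')\le\bG\quad\text{for every law $Q_0'$ with}\quad \tfrac12\le\frac{\dd Q_0'}{\dd Q_0}\le2 .
\]
Then every estimated reverse process satisfies
\[
\TV(Q_0,\hP_0)\le C_K\sqrt{\cG\,\bG}\,\log\bigl(e+1/\bG\bigr)+\sqrt{\cE}+\TV(Q_T,\hP_T),
\]
where $C_K$ depends only on $K$. In particular, $\TV(Q_0,P_0)\le C_K\,\bG\log(e+1/\bG)$.
\end{theorem}

Bounds on the gap are usually proved for whole classes of targets, such as all laws with finite variance or with a given support. Such classes are closed under bounded reweighting, so the same bound serves as $\bG$.

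\begin{remark}[Tightness]\label{rem:tight}
Let $X_0$ be two uniform signs with correlation $\varrho\in(0,1]$. Let the forward process mask them together with probability $\epsilon$, and one at a time otherwise. With factorized kernels, $\cG\asymp\epsilon\varrho^2$, we may take $\bG=\epsilon\log2$, and $\TV(Q_0,P_0)=\epsilon\varrho/2\asymp\sqrt{\cG\bG}$. So the bound is tight up to the logarithm. Taking $\epsilon=1$ and $\varrho$ small shows that $\bG$ cannot be replaced by $\cG$. Taking $\varrho=1$ gives $\KL{Q_0}{P_0}\asymp\bG$, so the output KL cannot be bounded by $\bG^2$ in this generality.
\end{remark}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

The full proof is in Appendix~\ref{app:main}. Fix a function $f$ of $X_0$ with $|f|\le1$, and let $\ell=\log(\dd Q/\dd P)$ on paths.

\textbf{Step 1: Linearizing the error.} The remainder $e^{-\ell}-1+\ell$ is nonnegative and has mean at most $\cG$. Hence $\E_Qf-\E_Pf$ equals $\E_Q[f\ell]$ up to an error of at most $\cG$. The size of $\ell$ can be $\sqrt{\cG}$, so we must find cancellation in $\E_Q[f\ell]$.

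\textbf{Step 2: Tilting the target.} Tilt $Q_0$ by $1+\theta f$, and let $\Gamma(\theta)$ be the unnormalized gap of the tilted target. Since $P$ is optimal, refitting it has no first-order effect. This gives $\Gamma'(0)=\E_Q[f\ell]$. Regularity shows that $\Gamma$ is holomorphic and bounded on a fixed disc.

\textbf{Step 3: Bounding the derivative.} On the real axis, $0\le\Gamma\le2\bG$. A bounded holomorphic function is within $\bG$ of a polynomial of degree $O(\log(1/\bG))$ on a smaller disc. Bernstein's inequality then bounds $\Gamma'(0)$.

\textbf{Step 4: Adding the estimation error.} We compare $P$ and $\hP$ until the likelihood ratio of $Q$ to $P$ falls below $1/2$. This happens with probability $O(\cG)$.

\section{Example Samplers: Convergence Rates with Explicit Parameter Dependency}

In the first three subsections we use the sampler of Section~\ref{sec:hess} with a schedule that is uniform in the log signal-to-noise ratio:
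\begin{equation}\label{eq:schedule}
\gamma_t:=\frac{\bar\alpha_t}{1-\bar\alpha_t}=\frac{e^{-h(t-1)}}{\delta},\qquad h=\frac{L}{T-1}\le1,\qquad L\ge1 .
\end{equation}
Thus $X_1/\sqrt{\alpha_1}=X_0+\sqrt\delta Z_1$ and $L=\log(\gamma_1/\gamma_T)$.

\begin{assumption}[Second Moment and Estimation Error]\label{ass:gauss}
We have $\E\|X_0\|^2\le M_2d$. For $t\ge2$, the matrices $H_t$ are symmetric and satisfy $H_t\succeq-(1-\bar\alpha_t)^{-1}I$. Moreover,
\[
\frac1T\sum_{t=2}^T(1-\bar\alpha_t)\E_{Q_t}\|s_t-\nabla\log q_t\|^2\le\eps_s^2,\qquad
\frac1T\sum_{t=2}^T(1-\bar\alpha_t)^2\E_{Q_t}\|H_t-\nabla^2\log q_t\|_F^2\le\eps_H^2 .
\]
\end{assumption}

The true Hessian obeys the same lower bound. Projecting an estimate onto this convex constraint can only reduce its error.

\subsection{Finite Variance $Q_0$ with Early Stopping}

Let $N_\delta\le\infty$ be the least number of balls of radius $\sqrt\delta$ that cover the support of $Q_0$. Define the intrinsic dimension $D=\min\{d,1+\log N_\delta\}$, and put
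\[
\Delta=\frac{D^2L^3\log T}{T^2}+\sqrt L\,\eps_s+\frac{L}{\sqrt T}\,\eps_H+\sqrt{(M_2+1)d\,\gamma_T}.
\]

\begin{theorem}[Accelerated Sampler for General $Q_0$]\label{thm:general}
Under Assumption~\ref{ass:gauss}, run the accelerated sampler down to $\widehat X_1$.
\begin{enumerate}
\item[(i)] If a last step is drawn from the exact posterior $Q_{0|1}$, then $\TV(Q_0,\hP_0)\lesssim\Delta$.
\item[(ii)] The early-stopped output can be coupled with $X_0\sim Q_0$ so that
\[
\Pr\Bigl(\|\widehat X_1/\sqrt{\alpha_1}-X_0\|>\sqrt\delta\,\bigl(\sqrt d+2\sqrt{\log T}\bigr)\Bigr)\lesssim\Delta .
\]
\end{enumerate}
\end{theorem}

The choice $\gamma_T=1/((M_2+1)dT^4)$ makes the last term of $\Delta$ negligible and $L$ logarithmic. The sampler does not need to know $D$. For finitely supported data and small $\delta$, part (ii) gives TV error $O(\Delta)$ after rounding to the nearest atom.

\begin{remark}[Other Gaussian Kernels]\label{rem:ddpm}
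For the DDPM with variance $\beta_t(1-\bar\alpha_{t-1})/(1-\bar\alpha_t)$, Lemma~\ref{lem:gap} gives a gap of $O(DL^2/T)$. Theorem~\ref{thm:main} turns this into a TV rate $\widetilde O(D/T)$ in the sense of part (i), which recovers the order found in \cite{liyan,aghapour}. The same bound follows for optimal state-dependent diagonal covariances, since enlarging the family can only decrease the gap.
\end{remark}

\subsection{Smooth $Q_0$}

When $Q_0$ has a density $q_0$ with mild regularity, the last step can also be Gaussian.

\begin{theorem}[Accelerated Sampler without Early Stopping]\label{thm:smooth}
Suppose that Assumption~\ref{ass:gauss} holds.
\begin{enumerate}
\item[(i)] If $q_0$ has finite Fisher information $J$ and the last step uses $s_1=0$ and $H_1=0$, then $\TV(Q_0,\hP_0)\lesssim\Delta+\sqrt{\delta J}$.
\item[(ii)] If $q_0>0$ and $\nabla^2\log q_0$ is $M$-Lipschitz in operator norm, then any Gaussian last step gives $\TV(Q_0,\hP_0)\lesssim\Delta+M(d\delta)^{3/2}+\sqrt{\cE_1}$. Here $\cE_1=\E_{Q_1}\KL{\cN(\mu_1,\Sigma_1)}{\hP_{0|1}}$ is the excess loss of that step.
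\end{enumerate}
\end{theorem}

With $\delta$ polynomially small and accurate estimates, $\widetilde O(d/\sqrt\eps)$ steps suffice, and $J$ and $M$ enter only through logarithms. This covers the three classes in \cite{source}:
\begin{itemize}
\item Part (ii) is their class of smooth targets.
\item A Gaussian mixture with covariances $\Sigma_{0,n}$ has $J\le\max_n\Tr\Sigma_{0,n}^{-1}$, by convexity of Fisher information. The number of components plays no role.
\item For any $Q_0$ with finite variance, the law of $\sqrt{1-\delta_0}X_0+\sqrt{\delta_0}Z$ has $J\le d/\delta_0$. Its noised versions are noised versions of $Q_0$. Applying part (i) to it gives an early-stopped sampler whose grid is refined toward the stopping level.
\end{itemize}

\subsection{A Matching Lower Bound}

\begin{theorem}[Sharpness of $d^2/T^2$]\label{thm:lower}
There is an absolute $c>0$ such that the following holds for all large $d$. Fix the endpoints of \eqref{eq:schedule}, with $\gamma_T\le1/2$ and $2\le\gamma_1\le\exp(d^{1/4})$. There is a target with $\E\|X_0\|^2\le2d$ for which the accelerated sampler, with exact initialization, scores, Hessians and last step, satisfies
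\[
\liminf_{T\to\infty}T^2\,\TV(Q_1,P_1)\ \ge\ \liminf_{T\to\infty}T^2\,\TV(Q_0,P_0)\ \ge\ c\,d^2L^2 .
\]
\end{theorem}

The target is a mixture of a Gaussian and a random code, and the sampler gives too little mass to the code. The statement is asymptotic in $T$ for fixed $d$, as are the bounds in \cite{source}. It shows that the order in $T$ is exactly two and that the worst-case coefficient of $T^{-2}$ is $d^2$, up to logarithms.

\subsection{Masked Diffusion}

For a law on $\cV^d$, let $\cI=\E_S\,I(X_0^S;X_0^{S^c})$, where $S$ is a uniform set of $\lfloor d/2\rfloor$ positions. This is at most the total correlation $\mathrm{TC}=\sum_iH(X_0^i)-H(X_0)$. It is also at most the dual total correlation $\mathrm{DTC}=H(X_0)-\sum_iH(X_0^i|X_0^{-i})$.

\begin{theorem}[Minimax Rate for Random-Order Unmasking]\label{thm:mask}
(i) Fix $\eta\in(0,1]$. When $n$ tokens are revealed, let the next step reveal $1+\lfloor\eta\min\{n,d-n-1\}\rfloor$ more. This schedule has $T\lesssim\log(2d)/\eta$ steps, and for every target,
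\[
\TV(Q_0,\hP_0)\lesssim\eta\sqrt{\cI(\cI+1)}\,\log(e/\eta)+\sqrt{\cE}.
\]
(ii) For integers $d\ge4$ and $1\le k\le d/2$, there is a binary target with $\cI\le k$ on which every schedule with $T\le d/2$ steps has $\TV(Q_0,P_0)\gtrsim\min\{1,k/T\}$.
\end{theorem}

The schedule uses no knowledge of the target. The KL bounds of \cite{ccl,zhaocai} give TV error $\widetilde O(\sqrt{\min\{\mathrm{TC},\mathrm{DTC}\}/T})$. The first-order TV bound of \cite{ltsl} for the Euler sampler scales with $d$. Theorem~\ref{thm:mask} is both first-order and adaptive.

\section{Conclusion}

For the standard families of reverse kernels, a bound on the ELBO gap that survives bounded reweighting of the target is also a bound on the TV error, up to a logarithm. This gives the sharp rates of the Hessian-accelerated sampler and of random-order unmasking. We do not know whether the logarithm in Theorem~\ref{thm:main} is needed. We have also not proved a version of Theorem~\ref{thm:lower} for $T$ comparable to $d$.

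\begin{thebibliography}{99}\small
\bibitem{aghapour} A. Aghapour and E. Bayraktar. Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV. arXiv:2605.07969, 2026.
\bibitem{akhtar} M. S. Akhtar, A. El Gadarri, V. F. Farias and A. D. Jozefiak. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723, 2026.
\bibitem{bao} F. Bao, C. Li, J. Sun, J. Zhu and B. Zhang. Estimating the optimal covariance with imperfect mean in diffusion probabilistic models. ICML, 2022.
\bibitem{benton} J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
\bibitem{borwein} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{settling} F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
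\bibitem{ccdr} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem{chen23} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang. Sampling is as easy as learning the score. ICLR, 2023.
\bibitem{ccl} S. Chen, K. Cong and J. Li. Optimal inference schedules for masked diffusion models. Preprint, 2025.
\bibitem{ciarlet} P. G. Ciarlet. \emph{The Finite Element Method for Elliptic Problems}. North-Holland, 1978.
\bibitem{csiszar} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 1975.
\bibitem{dmitriev} D. Dmitriev, Z. Huang and Y. Wei. Efficient sampling with discrete diffusion models: sharp and adaptive guarantees. Preprint, 2026.
\bibitem{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
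\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory} 51, 2005.
\bibitem{ho} J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
\bibitem{hwc} Z. Huang, Y. Wei and Y. Chen. Denoising diffusion probabilistic models are optimally adaptive to unknown low dimensionality. Preprint, 2024.
\bibitem{jainyin} N. Jain and Z. Yin. Second order diffusion sampling with linear dimension dependence under minimal assumptions. arXiv:2612.41754.
\bibitem{lz} H. Lavenant and G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. Preprint, 2025.
\bibitem{lwcc} G. Li, Y. Wei, Y. Chen and Y. Chi. Towards faster non-asymptotic convergence for diffusion-based generative models. Preprint, 2023.
\bibitem{liyan} G. Li and Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959, 2024.
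\bibitem{source} Y. Liang, P. Ju, Y. Liang and N. Shroff. Broadening target distributions for accelerated diffusion models via a novel analysis approach. arXiv:2402.13901, 2024.
\bibitem{ltsl} Y. Liang, Z. Tan, N. Shroff and Y. Liang. Sharp convergence rates for masked diffusion models. arXiv:2602.22505, 2026.
\bibitem{reeves} G. Reeves and H. D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.
\bibitem{sohl} J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan and S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. ICML, 2015.
\bibitem{talay} D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stoch. Anal. Appl.} 8, 1990.
\bibitem{xun} Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\bibitem{zhaocai} Y. Zhao and C. Cai. Adaptation to intrinsic dependence in diffusion language models. arXiv:2602.20126, 2026.
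\end{thebibliography}

\newpage
\appendix
\begin{center}\huge\textbf{Appendix}\end{center}

\section{Related Works}\label{app:related}

\textbf{Superconvergence.} In finite element methods, the optimality of the Galerkin projection doubles the order of convergence of smooth functionals. This is the Aubin--Nitsche argument \cite{ciarlet}. Theorem~\ref{thm:main} is an analogue for KL projections, with the tilted target in the role of the dual problem. Stopping the sampler to control the estimation error is in the spirit of the auxiliary chains in \cite{liyan}.

\textbf{Gaussian Diffusions.} Our bound on the gap uses the covariance equation of stochastic localization \cite{eldan}, as in \cite{benton}, and the I-MMSE identity \cite{gsv}, as in \cite{reeves}. Bounding posterior moments by covering numbers is standard; see \cite{hwc,ccdr}. The lower bound starts from the error expansion of Talay and Tubaro \cite{talay}. Random codes were used as hard instances in \cite{xun}, and the short spikes of their posterior covariance are described in \cite{settling}.

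\textbf{Masked Diffusions.} The expression for the gap in terms of an entropy profile is from \cite{ccl,lz}. A quantity related to $\cI$, also bounded by both TC and DTC, governs the KL bounds in \cite{dmitriev}.

\section{Full List of Notations}

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless stated otherwise, and $\widetilde O$ also hides logarithms. Logarithms are natural. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. The operator $\Sym$ averages a tensor over permutations of its indices. We write $Z$ for a standard Gaussian vector.

Since squared Hellinger distance is at most KL divergence, every event $F$ of paths satisfies
\begin{equation}\label{eq:hell}
\bigl(\sqrt{P(F)}-\sqrt{Q(F)}\bigr)^2\le\KL QP .
\end{equation}
We also use $\psi(x)=(1+x)\log(1+x)-x$. Both $\psi(x)$ and $x-\log(1+x)$ have modulus at most $|x|^2$ for complex $|x|\le1/2$. Both are at least $x^2/5$ for real $|x|\le1/2$.

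\section{Proof of Lemma~\ref{lem:families}}\label{app:families}

In case (a), $\Pi$ is the identity and (R1) is trivial. In case (b), $\Pi$ matches the mean, and in case (c) it matches the mean and covariance. In these two cases $\log(\dd\Pi\nu/\dd\rho)$ is affine or quadratic, respectively. It therefore has the same expectation under $\nu$ and $\Pi\nu$, which is (R1).

For (R2), put $z=\theta/(1+\theta\bar g)$, so that $\nu^\theta=(1+z(g-\bar g))\nu$. On the disc $|\theta|\le r$ we have $|z|\le1/4$ and $4/5\le|1+\theta\bar g|\le6/5$. At $\theta=r$ we have $z\ge1/6$. Write $k(z)=\KL{\Pi\nu^\theta}{\Pi\nu}$. It suffices to show that $k$ is holomorphic near $|z|\le1/4$ and that, for some finite $a\ge0$,
\begin{equation}\label{eq:two}
|k(z)|\lesssim a|z|^2\ \text{ for complex }|z|\le\tfrac14,\qquad k(z)\gtrsim az^2\ \text{ for real }|z|\le\tfrac14 .
\end{equation}

\emph{(a)} Here $k(z)=\E_\nu\psi(z(g-\bar g))$. So \eqref{eq:two} holds with $a=\operatorname{Var}_\nu g$.

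\emph{(b)} The mean of $\nu^\theta$ is affine in $z$, so $k(z)=az^2$ for some $a$.

\emph{(c)} By affine invariance, assume that $\nu$ has mean $0$ and covariance $I$. Put
\[
c=\E_\nu[(g-\bar g)X],\qquad A=\E_\nu[(g-\bar g)XX^\top].
\]
Then $\|c\|\le1$ by Cauchy--Schwarz, and $\|A\|\le2$. The tilt has mean $zc$ and covariance $I+zA-z^2cc^\top$. Work in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i$. The Gaussian KL formula and the matrix determinant lemma give
\[
2k(z)=\sum_i\bigl(z\lambda_i-\log(1+z\lambda_i)\bigr)-\log(1-\sigma(z)),\qquad \sigma(z)=z^2\sum_i\frac{c_i^2}{1+z\lambda_i}.
\]
We have $|z\lambda_i|\le1/2$ and $|\sigma(z)|\le2|z|^2\|c\|^2\le1/8$. For real $z$ we also have $\sigma(z)\ge\frac23z^2\|c\|^2$. Thus $k$ is holomorphic, and \eqref{eq:two} holds with $a=\|A\|_F^2+\|c\|^2$.

\emph{(d)} Let $\nu_i$ be the marginals, and put $\Pi\nu=\bigotimes_i\Pi_i\nu_i$. Condition (R1) follows from
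\[
\KL{\nu}{\textstyle\bigotimes_i\rho_i}=\KL{\nu}{\textstyle\bigotimes_i\nu_i}+\sum_i\KL{\nu_i}{\rho_i}.
\]
The $i$th marginal of $\nu^\theta$ is the tilt of $\nu_i$ by $\E_\nu[g|X^i]$, which is bounded by one and has mean $\bar g$. Hence $b=\sum_ib_i$, and $|b(\theta)|\le K\sum_ib_i(r)=Kb(r)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Steps 1 to 3 prove that
\begin{equation}\label{eq:ideal}
\TV(Q_0,P_0)\le C_K\sqrt{\cG\bG}\log(e+1/\bG).
\end{equation}
If $\bG>1$, this follows from Pinsker's inequality. So in these steps we assume $\cG\le\bG\le1$. Fix a measurable $f$ with $|f|\le1$, and write $f$ for $f(X_0)$.

\subsection{Step 1: Linearizing the Error}

Since $\cG<\infty$, we have $Q\ll P$, and $\ell=\log(\dd Q/\dd P)$ is $Q$-integrable with mean $\cG$. Write $P=e^{-\ell}Q+P^\perp$, where $P^\perp$ is singular to $Q$ and has mass $1-\E_Qe^{-\ell}$. Then
\[
\E_Pf-\E_Qf+\E_Q[f\ell]=\E_Q\bigl[f\,(e^{-\ell}-1+\ell)\bigr]+\int f\,\dd P^\perp .
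\]
The right side integrates $f$ against a nonnegative measure of total mass $\cG$. Therefore
\begin{equation}\label{eq:linear}
\bigl|\E_Pf-\E_Qf+\E_Q[f\ell]\bigr|\le\cG .
\end{equation}
In particular, $|\E_Q[f\ell]|\le3$.

\subsection{Step 2: Expressing the Error via Target Tilting}

For real $|\theta|\le r$, let $Q_0^\theta$ be the tilt of $Q_0$ by $f$. Put $c_\theta=1+\theta\E_Qf$ and $\Gamma(\theta)=c_\theta\,\cG(Q_0^\theta)$. The density $\dd Q_0^\theta/\dd Q_0$ lies in $[2/3,3/2]$, so
\begin{equation}\label{eq:real}
0\le\Gamma(\theta)\le2\bG,\qquad\Gamma(0)=\cG .
\end{equation}

\begin{lemma}\label{lem:holo}
The function $\Gamma$ extends holomorphically to $|\theta|<r$, where $|\Gamma|\le3+3K$. Moreover, $\Gamma'(0)=\E_Q[f\ell]$.
\end{lemma}

\begin{proof}
The forward process started from $Q_0^\theta$ has path law $Q^\theta=(1+\theta f)Q/c_\theta$. Put $u_t=\E_Q[f|X_t]$. By the Markov property, the law of $(X_{t-1},X_t)$ under $Q^\theta$ has density $(1+\theta u_{t-1})/c_\theta$ relative to its law under $Q$. Hence $Q^\theta_{t-1|t}(\cdot|x_t)$ is the tilt of $Q_{t-1|t}(\cdot|x_t)$ by $g=u_{t-1}$, with $\bar g=u_t(x_t)$. Let $b_t(\theta;x_t)$ be the corresponding function in (R2), and put
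\[
B(\theta)=\sum_{t=1}^T\E_Q\,b_t(\theta;X_t).
\]

We compute $c_\theta\KL{Q^\theta}{P}$ in two ways. First,
\[
c_\theta\KL{Q^\theta}{P}=c_\theta\KL{Q^\theta}{Q}+\E_Q[(1+\theta f)\ell],
\]
which is finite. Second, apply the chain rule in reverse time, and apply (R1) to each $Q^\theta_{t-1|t}$ with $\rho=P_{t-1|t}$. Since $c_\theta Q_t^\theta=(1+\theta u_t)Q_t$, we get
\[
c_\theta\KL{Q^\theta}{P}=c_\theta\KL{Q_T^\theta}{Q_T}+\Gamma(\theta)+B(\theta).
\]
Equating the two expressions and using $\E_Qf=\E_Qu_T$ gives
\begin{equation}\label{eq:gamma}
\Gamma(\theta)=\cG+\theta\,\E_Q[f\ell]+A(\theta)-B(\theta),\qquad A(\theta)=\E_Q\bigl[\psi(\theta f)-\psi(\theta u_T)\bigr].
\end{equation}

The function $A$ is holomorphic on the unit disc, and $|A(\theta)|\le2|\theta|^2$ for $|\theta|\le r$. The first three terms on the right of \eqref{eq:gamma} thus have total modulus at most $3$ on $|\theta|\le r$. Since $\Gamma(r)\ge0$, it follows that $B(r)\le3$.

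By (R2), $|b_t(\theta;X_t)|$ is dominated on the disc by the integrable variable $Kb_t(r;X_t)$. The extensions are measurable in $X_t$, because their Taylor coefficients are determined by their real values. By the theorems of Fubini and Morera, $B$ is holomorphic on $|\theta|<r$, with $|B|\le3K$. So \eqref{eq:gamma} gives the required extension.

Finally, $B$ is nonnegative on the real axis and vanishes at $0$, so $B'(0)=0$. Also $A'(0)=0$. Differentiating \eqref{eq:gamma} completes the proof.
\end{proof}

\subsection{Step 3: Bounding the Derivative}

\begin{lemma}\label{lem:bern}
Let $\Gamma$ be holomorphic on $|\theta|<r$, with $|\Gamma|\le M$. Suppose that $0\le\Gamma\le\epsilon$ on $(-r,r)$, where $0<\epsilon\le M$. Then
\[
|\Gamma'(0)|\lesssim r^{-1}\sqrt{\epsilon\,\Gamma(0)}\,\log(eM/\epsilon).
\]
\end{lemma}

\begin{proof}
Rescale so that the radius is $1$. Let $p$ be the Taylor polynomial of degree $n=\lceil\log_2(2M/\epsilon)\rceil$. The Taylor coefficients are bounded by $M$, so $|\Gamma-p|\le M2^{-n}\le\epsilon$ on $|\theta|\le1/2$. In particular, $|p|\le2\epsilon$ on $[-1/2,1/2]$.

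Bernstein's inequality \cite{borwein} states that a polynomial of degree at most $n$ satisfies
\[
|p'(x)|\le n(a^2-x^2)^{-1/2}\max_{[-a,a]}|p|,\qquad |x|<a .
\]
Apply it to $p$ with $a=1/2$, and then to $p'$ with $a=3/8$. This gives $|p''|\lesssim n^2\epsilon$ on $[-1/4,1/4]$. On the same interval, Cauchy's estimate gives $|(\Gamma-p)''|\lesssim\epsilon$. Hence, for $0<x\le1/4$,
\[
0\le\Gamma(\pm x)\le\Gamma(0)\pm x\Gamma'(0)+Cn^2\epsilon x^2 .
\]
Thus $|\Gamma'(0)|\le\Gamma(0)/x+Cn^2\epsilon x$. Take $x=\sqrt{\Gamma(0)/\epsilon}/(4n)$, or let $x\to0$ if $\Gamma(0)=0$.
\end{proof}

By \eqref{eq:real} and Lemma~\ref{lem:holo}, we may apply Lemma~\ref{lem:bern} with $\epsilon=2\bG$ and $M=3+3K$. This bounds $|\E_Q[f\ell]|$ by the right side of \eqref{eq:ideal}. Now use \eqref{eq:linear} and $\cG\le\sqrt{\cG\bG}$, and take the supremum over $f$. This proves \eqref{eq:ideal}.

\subsection{Step 4: Bounding the Estimation and Initialization Errors}

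\begin{lemma}\label{lem:est}
The path laws satisfy $\TV(P,\hP)\le12\cG+\sqrt\cE+\TV(Q_T,\hP_T)$.
\end{lemma}

\begin{proof}
Changing the initial law of $\hP$ to $Q_T$ changes its path law by at most $\TV(Q_T,\hP_T)$. So assume $\hP_T=Q_T$.

Let $R_t$ be the density of $Q$ relative to $P$ on $(X_T,\dots,X_t)$. Let $F$ be the event that $R_t<1/2$ for some $t\ge1$. Splitting $F$ according to the first such time in sampling order gives $Q(F)\le P(F)/2$. By \eqref{eq:hell},
\[
P(F)\le(1-2^{-1/2})^{-2}\,\cG\le12\cG .
\]

Let $\widetilde P$ start from $Q_T$, use $\hP_{t-1|t}$ when $R_T,\dots,R_t\ge1/2$, and use $P_{t-1|t}$ otherwise. The chain rule gives
\[
\KL{P}{\widetilde P}\le\sum_t\E_P\bigl[\one\{R_t\ge\tfrac12\}\,\KL{P_{t-1|t}}{\hP_{t-1|t}}\bigr]\le2\cE .
\]
So $\TV(P,\widetilde P)\le\sqrt\cE$. The measures $\widetilde P$ and $\hP$ agree outside $F$. Hence every event $F'$ satisfies
\[
P(F')-\hP(F')\le P(F)+P(F'\setminus F)-\widetilde P(F'\setminus F)\le12\cG+\sqrt\cE .\qedhere
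\]
\end{proof}

Theorem~\ref{thm:main} follows from \eqref{eq:ideal}, Lemma~\ref{lem:est} and the triangle inequality. \qed

\section{Proofs of Theorems~\ref{thm:general} and~\ref{thm:smooth}}\label{app:gauss}

We apply Theorem~\ref{thm:main} with all nonsingular Gaussians at steps $t\ge2$, and with all laws at step $t=1$. The optimal last step is then $Q_{0|1}$ and contributes no gap. Any other last step is charged to $\cE$.

\subsection{Bounding the ELBO Gap}

\begin{lemma}\label{lem:gap}
With the schedule \eqref{eq:schedule}, every target with finite second moment has $\cG(Q_0)\lesssim h^2D^2L$. With the fixed variances of Remark~\ref{rem:ddpm}, the gap is $O(hDL)$.
\end{lemma}

\begin{proof}
Let $Y_\gamma=\gamma X_0+B_\gamma$, where $B$ is an independent Brownian motion. Comparing conditional means and covariances given $X_0$ shows that we may identify $Y_{\gamma_t}$ with $\sqrt{\bar\alpha_t}X_t/(1-\bar\alpha_t)$, jointly in $t$.

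Let $m_\gamma$, $C_\gamma$ and $\kappa_\gamma$ be the mean, covariance and third central moment tensor of $X_0$ given $Y_\gamma$. They are the first three $y$-derivatives of
\[
\varphi(\gamma,y)=\log\int e^{\langle y,x\rangle-\gamma\|x\|^2/2}\,Q_0(\dd x),
\]
which solves $2\partial_\gamma\varphi+\Tr\nabla^2\varphi+\|\nabla\varphi\|^2=0$. We have $\dd Y_\gamma=m_\gamma\dd\gamma+\dd\bar B_\gamma$ for a Brownian motion $\bar B$. Differentiating the equation twice and applying It\^o's formula gives the usual identity
\begin{equation}\label{eq:sl}
\dd C_\gamma=\sum_i\kappa_{\gamma,i}\,\dd\bar B^i_\gamma-C_\gamma^2\,\dd\gamma ,
\end{equation}
where $\kappa_{\gamma,i}$ is the $i$th matrix slice of $\kappa_\gamma$. With $Z=B_\gamma/\sqrt\gamma$,
\begin{equation}\label{eq:resid}
X_0-m_\gamma=-\gamma^{-1/2}\bigl(Z-\E[Z|Y_\gamma]\bigr).
\end{equation}
So all moments of $C_\gamma$ and $\kappa_\gamma$ are bounded on $[\gamma_T,\gamma_1]$, and the stochastic integrals below have mean zero. Put $a_k(\gamma)=\E\Tr C_\gamma^k$. By \eqref{eq:sl},
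\begin{equation}\label{eq:ode}
a_1'=-a_2,\qquad a_2'=\E\|\kappa_\gamma\|_F^2-2a_3 .
\end{equation}

\emph{One step.} Let $\tau=\gamma_{t-1}-\gamma_t$. Given $Y_{\gamma_t}$, the increment of $Y$ has the law of $\tau X_0+\sqrt\tau Z$, with covariance $\tau(I+\tau C_{\gamma_t})$. Its KL divergence from the matched Gaussian is the difference of their entropies. The I-MMSE identity \cite{gsv} states that $\frac{\dd}{\dd\gamma}I(X_0;Y_\gamma)=a_1/2$. So the gap of this step is
\[
g_t=\tfrac12\E\log\det(I+\tau C_{\gamma_t})-\tfrac12\int_{\gamma_t}^{\gamma_{t-1}}a_1\,\dd\gamma .
\]
Put $u=\gamma_{t-1}-\gamma$ and $R=(I+uC_\gamma)^{-1}$. By \eqref{eq:sl}, the process $\log\det(I+uC_\gamma)$ has drift
\[
-\Tr(RC_\gamma)-u\Tr(RC_\gamma^2)-\frac{u^2}2\sum_i\Tr\bigl((R\kappa_{\gamma,i})^2\bigr)
=-\Tr C_\gamma-\frac{u^2}2\sum_i\|R^{1/2}\kappa_{\gamma,i}R^{1/2}\|_F^2 .
\]
The process vanishes at $\gamma_{t-1}$. Since $0\prec R\preceq I$ and $u\le(e^h-1)\gamma\le2h\gamma$, integration gives
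\begin{equation}\label{eq:step}
g_t\le h^2\int_{\gamma_t}^{\gamma_{t-1}}\gamma^2\,\E\|\kappa_\gamma\|_F^2\,\dd\gamma .
\end{equation}
The fixed variances of Remark~\ref{rem:ddpm} correspond to the covariance $\tau I$. For them the gap of the step is
\begin{equation}\label{eq:stepddpm}
\tfrac12\tau a_1(\gamma_t)-\tfrac12\int_{\gamma_t}^{\gamma_{t-1}} a_1\,\dd\gamma=\tfrac12\int_{\gamma_t}^{\gamma_{t-1}} u\,a_2\,\dd\gamma\le h\int_{\gamma_t}^{\gamma_{t-1}}\gamma a_2\,\dd\gamma .
\end{equation}

\emph{Tails of the covariance.} Let $V=\gamma\Tr C_\gamma$, with $\gamma\le1/\delta$. We claim that
\begin{equation}\label{eq:tail}
\E e^{V/32}\le e^D .
\end{equation}
For any estimator $\hat x(Y_\gamma)$ we have $V\le\E[\gamma\|X_0-\hat x\|^2|Y_\gamma]$. By Jensen's inequality it suffices to bound $\E\exp(\gamma\|X_0-\hat x\|^2/32)$. Put $\sigma=\gamma^{-1/2}$. The estimator $Y_\gamma/\gamma=X_0+\sigma Z$ gives $\E e^{\|Z\|^2/32}\le e^d$.

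Alternatively, let $\hat x$ be the center of the cover nearest to $X_0+\sigma Z$, and let $x'$ be the center nearest to $X_0$. Then $\|x'-X_0\|\le\sigma$. Let $G$ be the maximum of $|\langle Z,x-x'\rangle|/\|x-x'\|$ over centers $x\ne x'$, or $0$ if there are none. The definition of $\hat x$ gives
\[
\|\hat x-X_0\|^2\le\sigma^2+2\sigma\langle Z,\hat x-x'\rangle\le\sigma^2+2\sigma G\bigl(\|\hat x-X_0\|+\sigma\bigr).
\]
Hence $\gamma\|\hat x-X_0\|^2\le(1+2G)^2\le2+8G^2$. Since $\E e^{G^2/4}\le\sqrt2N_\delta$, this estimator gives the bound $eN_\delta$. This proves \eqref{eq:tail}.

It follows that $\E V\lesssim D$ and $\E V^2\lesssim D^2$, and that
\[
\E[V^3\one\{V>64D\}]\le e^{-D}\,\E[V^3e^{V/64}]\lesssim1 .
\]
Splitting according to whether $V\le64D$ gives $\gamma^3a_3\lesssim D\gamma^2a_2+1$.

\emph{Summation.} All integrals now run over $[\gamma_T,\gamma_1]$. By \eqref{eq:ode} and integration by parts,
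\[
\int\gamma a_2\,\dd\gamma\le\gamma_Ta_1(\gamma_T)+\int a_1\,\dd\gamma\lesssim DL
\]
and
\[
\int\gamma^2\E\|\kappa_\gamma\|_F^2\,\dd\gamma\le\gamma_1^2a_2(\gamma_1)+2\int\gamma^2a_3\,\dd\gamma\lesssim D^2+D\int\gamma a_2\,\dd\gamma+L\lesssim D^2L .
\]
Summing \eqref{eq:step} and \eqref{eq:stepddpm} over $t$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

A reweighting allowed in Theorem~\ref{thm:main} has finite second moment and the same support as $Q_0$. By Lemma~\ref{lem:gap} we may take $\bG=CD^2L^3/T^2$ with $C\ge1$. Then $\log(e+1/\bG)\lesssim\log T$.

The schedule gives $\beta_t=(1-e^{-h})(1-\bar\alpha_t)$ for $t\ge2$. So both $I+\beta_tH_t$ and $I+\beta_t\nabla^2\log q_t$ dominate $e^{-1}I$. On such matrices, the Hessian of $-\log\det$ has norm at most $e^2$ for the Frobenius inner product. The Gaussian KL formula then gives
\[
\KL{P_{t-1|t}}{\hP_{t-1|t}}\lesssim\beta_t\|s_t-\nabla\log q_t\|^2+\beta_t^2\|H_t-\nabla^2\log q_t\|_F^2 .
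\]
The steps $t\ge2$ therefore contribute $O(L\eps_s^2+L^2\eps_H^2/T)$ to $\cE$. By convexity of KL divergence,
\[
\KL{Q_T}{\cN(0,I)}\le\tfrac12\bigl(\bar\alpha_TM_2d-d\log(1-\bar\alpha_T)\bigr)\le\tfrac12(M_2+1)d\,\gamma_T .
\]
Theorem~\ref{thm:main} and Pinsker's inequality prove part (i).

For part (ii), let $F$ be the event that $\|X_1/\sqrt{\alpha_1}-X_0\|$ exceeds the stated radius. Gaussian concentration gives $Q(F)\le T^{-2}$. By \eqref{eq:hell}, $P(F)\le2T^{-2}+2\cG$. By Lemma~\ref{lem:est}, the process in part (i) has $\hP(F)\lesssim\Delta$. Now couple its last state maximally with a sample from $Q_0$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

It remains to bound the contribution $\E\,\KL{Q_{0|1}}{\hP_{0|1}}$ to $\cE$. We use the Gaussian log-Sobolev inequality: for $\rho=\cN(m,C)$,
\[
\KL{\nu}{\rho}\le\tfrac12\|C\|\,\E_\nu\|\nabla\log(\dd\nu/\dd\rho)\|^2 .
\]
Let $\nu=Q_{0|1}(\cdot|x_1)$. Its density relative to $\cN(x_1/\sqrt{\alpha_1},\delta I)$ is proportional to $q_0$.

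\emph{(i)} The last step is exactly this Gaussian. The inequality bounds the divergence by $\frac\delta2\E_\nu\|\nabla\log q_0\|^2$, whose average over $x_1$ is $\delta J/2$.

\emph{(ii)} Let $m$ and $C$ be the mean and covariance of $\nu$. The function $\nabla\log\nu$ has an $M$-Lipschitz Jacobian, and $\nu$ has all moments. Integration by parts gives
\[
\E_\nu\nabla\log\nu=0,\qquad \E_\nu[\nabla\log\nu(X)\,(X-m)^\top]=-I .
\]
So $-C^{-1}(x-m)$ is the best affine approximation of $\nabla\log\nu$ in $L^2(\nu)$. The Taylor approximation at $m$ is also affine, and its error is at most $M\|x-m\|^2/2$. Hence
\[
\KL{\nu}{\cN(m,C)}\le\tfrac18M^2\|C\|\,\E_\nu\|X-m\|^4\le\tfrac18M^2\,\E_\nu\|X-m\|^6 .
\]
By \eqref{eq:resid}, the average over $x_1$ is $O(M^2\delta^3d^3)$. By (R1), an estimated Gaussian kernel adds exactly $\cE_1$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Let $N=\lceil2^{d/2}\rceil$, and let $x_1,\dots,x_N$ be independent standard Gaussian vectors, which we call the code. For a small absolute constant $w\in(0,1)$, to be fixed at the end, put
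\[
Q_0=\frac1{1+w}\Bigl(\cN(0,I)+\frac wN\sum_{n=1}^N\delta_{x_n}\Bigr).
\]
Let $\Omega$ be the complement of the code. In the notation of Appendix~\ref{app:gauss}, define
\[
U(\gamma,y)=\Pr(X_0\in\Omega\,|\,Y_\gamma=y),\qquad
\cJ=\int_{\gamma_T}^{\gamma_1}\gamma^2\,\E_Q\bigl\langle\kappa_\gamma,\nabla^3U(\gamma,Y_\gamma)\bigr\rangle\,\dd\gamma .
\]
Both depend on the code. The first inequality of the theorem is data processing. For the second, we bound $P_0(\Omega)-Q_0(\Omega)$ from below.

\subsection{Step 1: The Leading Term of the Error}

Fix the code. In this step, constants may depend on the code, on $d$ and on the endpoints. We show that
\begin{equation}\label{eq:tt}
\lim_{T\to\infty}h^{-2}\bigl(P_0(\Omega)-Q_0(\Omega)\bigr)=-\cJ/6 .
\end{equation}

For each $p$, the $p$th absolute posterior moment is $O((1+\|y\|)^p)$, uniformly on $[\gamma_T,\gamma_1]$. Derivatives of $U$ and $\kappa$ in $(\gamma,y)$ are polynomials in posterior moments, some restricted to $\Omega$. They therefore have polynomial growth.

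From $Y_\gamma=y$, a true step of length $\tau$ leads to $y+\tau X+\sqrt\tau Z$, with $X$ drawn from the posterior. The sampler replaces $X$ by $X'\sim\cN(m_\gamma,C_\gamma)$. The moments of $X'$ obey the same growth bounds. By the discrete Gr\"onwall inequality, every moment of the sampler is bounded uniformly in $T$.

Put $\widetilde U(y)=\E\,U(\gamma+\tau,y+\sqrt\tau Z)$. The martingale property gives $U(\gamma,y)=\E\,\widetilde U(y+\tau X)$. Expand $\widetilde U$ around $y+\tau m_\gamma$. The first two moments of $X$ and $X'$ agree, and $X'$ has zero third central moment. So, for some fixed $p$,
\[
\E\,\widetilde U(y+\tau X')-U(\gamma,y)=-\frac{\tau^3}6\langle\kappa_\gamma,\nabla^3U(\gamma,y)\rangle+O\bigl(\tau^{7/2}(1+\|y\|)^p\bigr).
\]
Take expectations under $P$ and sum over the steps. The left side telescopes to $P_0(\Omega)-Q_0(\Omega)$. The remainders sum to $O(h^{5/2})$. By Lemma~\ref{lem:gap}, $\TV(P,Q)\to0$. Together with the moment bounds, this lets us replace $P$ by $Q$ in the main term at a cost $o(h^2)$. Since $\tau=(e^h-1)\gamma$, what remains is a Riemann sum for $-h^2\cJ/6$. This proves \eqref{eq:tt}.

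\subsection{Step 2: Reduction to Orthogonal Codewords}

From now on, expectations also average over the code, and constants are absolute. Fix $\gamma$ and put $v=1/(1+\gamma)$. After averaging, $X_0$ is standard Gaussian. So $\xi=X_0-vY_\gamma$ has law $\cN(0,vI)$ and is independent of $Y_\gamma$.

Given the code and $Y_\gamma$, draw $X^1,\dots,X^7$ independently from the posterior. Put $\xi^i=X^i-vY_\gamma$ and $O_{ij}=\langle\xi^i,\xi^j\rangle$. Write $\E'$ for the expectation over these draws. Then $\kappa_\gamma$ and $\nabla^3U$ are the third derivatives at $z=0$ of
\begin{equation}\label{eq:gen}
\log\E'e^{\langle z,\xi^1\rangle}\qquad\text{and}\qquad
\frac{\E'[\one_\Omega(X^4)e^{\langle z,\xi^4\rangle}]}{\E'e^{\langle z,\xi^5\rangle}},
\end{equation}
respectively. Consequently $\langle\kappa_\gamma,\nabla^3U\rangle$ is a fixed linear combination of the terms
\begin{equation}\label{eq:rep}
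\E'\bigl[\one_\Omega(X^4)\,O_{i_1j_1}O_{i_2j_2}O_{i_3j_3}\bigr],\qquad 1\le i_k\le3<j_k\le7 .
\end{equation}

For $i\ne j$, write $O_{ij}=vd\,\one\{X^i=X^j\}+r_{ij}$. We claim that
\begin{equation}\label{eq:overlap}
\|r_{ij}\|_{L^p}\lesssim p\,v\sqrt d,\qquad p\ge2 .
\end{equation}
By Bayes' rule we may take $X^i=X_0$. On the event $X^j=X_0$ we have $r_{ij}=\|\xi\|^2-vd$, which obeys the bound.

For the other event, let $n$ be the index of the codeword chosen as $X_0$, with $n=0$ for the Gaussian component. The vector $\xi$ is independent of the triple consisting of $n$, $Y_\gamma$ and the codewords other than $x_n$. Conditioned on differing from $X_0$, the draw $X^j$ follows the posterior with the atom $x_n$ removed, and no atom is removed if $n=0$. This law is a function of the triple. So, on this event, we can realize $\xi^j$ as a vector $\xi'$ that is independent of $\xi$. There,
\[
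|r_{ij}|=\|\xi^j\|\,\bigl|\langle\xi,\xi'/\|\xi'\|\rangle\bigr| .
\]
Unconditionally, $\xi^j\sim\cN(0,vI)$ and the inner product has law $\cN(0,v)$. H\"older's inequality gives \eqref{eq:overlap}.

Let $\Psi$ be the same linear combination of the terms \eqref{eq:rep}, with each $O_{ij}$ replaced by $\one\{X^i=X^j\}$. Let $p_n$ be the posterior mass of $x_n$, and put $\rho=\E[U\sum_np_n^2]$. Expand the products in \eqref{eq:rep}. A term with three factors $r_{ij}$ has expectation $O(v^3d^{3/2})$. A term with one or two such factors is supported on an event $\{X^4\in\Omega,\ X^i=X^j\}$, which has probability at most $\rho$. Apply H\"older's inequality with $p=\log d$, and note that $\rho^{1-1/p}\le e(\rho+1/d)$. This gives
\begin{equation}\label{eq:reduce}
\bigl|\E\langle\kappa_\gamma,\nabla^3U\rangle-(vd)^3\,\E\Psi\bigr|\lesssim v^3d^{5/2}(\log d)^2\,(\rho+1/d).
\end{equation}

To compute $\Psi$, send $x_n$ to the basis vector $e_n\in\R^N$ and send $\Omega$ to $0$. The inner products of the images of the draws are almost surely the indicators above. Put $A_k=\sum_np_ne_n^{\otimes k}$. Differentiating \eqref{eq:gen} with these images in place of the $\xi^i$ gives
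\[
\Psi=U\,\bigl\langle A_3-3\Sym(A_2\otimes A_1)+2A_1^{\otimes3},\ -A_3+6\Sym(A_2\otimes A_1)-6A_1^{\otimes3}\bigr\rangle .
\]
In both tensors, an entry with exactly two distinct indices $n,m$ is $O(p_np_m)$. An entry with three distinct indices $n,m,k$ is $O(p_np_mp_k)$. Separating the diagonal entries, we obtain
\begin{equation}\label{eq:psi}
\Psi=-U\sum_nF(p_n)+O\Bigl(U\sum_{n\ne m}p_n^2p_m^2\Bigr),\qquad F(p)=p^2(1-p)(1-2p)(1-6p+6p^2).
\end{equation}

\subsection{Step 3: Reduction to One Codeword}

Let $\Lambda(x,y)$ be the density of $\cN(vy,vI)$ relative to $\cN(0,I)$ at $x$. Put
\[
W_n=\frac wN\Lambda(x_n,Y_\gamma),\qquad S=1+\sum_nW_n .
\]
Then $U=1/S$ and $p_n=W_n/S$. Given the code, $Y_\gamma$ has density $S/(1+w)$ relative to $\cN(0,\gamma(1+\gamma)I)$. Let $\E_0$ denote expectation when $Y_\gamma$ has this Gaussian law and is independent of the code. Then $\E[U\Phi]=\E_0[\Phi]/(1+w)$ for every bounded function $\Phi$ of the code and $Y_\gamma$.

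Under $\E_0$, the $W_n$ are independent given $Y_\gamma$. Put $W=\frac wN\Lambda(X_0,Y_\gamma)$, where $X_0\sim\cN(0,I)$ and $Y_\gamma=\gamma X_0+B_\gamma$. By the definition of $\Lambda$,
\[
N\,\E_0[\phi(W_1)\,|\,Y_\gamma]=w\,\E[\phi(W)/W\,|\,Y_\gamma]
\]
whenever either side is defined. Let $\omega=\E\min\{W,1/W\}$. Since $p_n\le\min\{1,W_n\}$, we get
\[
\rho\le\E_0\sum_np_n^2\le w\,\omega,\qquad \E_0\sum_{n\ne m}p_n^2p_m^2\le w^2\omega .
\]

Next put $\tilde p_n=W_n/(1+W_n)$ and $V_n=\sum_{m\ne n}W_m$. We have $0\le\tilde p_n-p_n\le\tilde p_nV_n$ and $|F'(p)|\lesssim p$ on $[0,1]$. So $|F(p_n)-F(\tilde p_n)|\lesssim\tilde p_n^2V_n$. Also $\E_0[V_n|Y_\gamma,W_n]\le w$. Inserting these bounds into \eqref{eq:psi} yields
\begin{equation}\label{eq:one}
\E\Psi=-\frac w{1+w}\Bigl(\E\,\chi(\log W)+O(w\,\omega)\Bigr),\qquad \chi(z)=e^{-z}F\Bigl(\frac{e^z}{1+e^z}\Bigr).
\end{equation}
Note that $|\chi(z)|\lesssim e^{-|z|}$. The substitution $p=e^z/(1+e^z)$ gives
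\[
\int_\R\chi(z)\,\dd z=\int_0^1(1-p)(1-2p)(1-6p+6p^2)\,\dd p=\frac1{15}.
\]

\subsection{Step 4: Integrating over the Noise Level}

We have $\log\Lambda(X_0,Y_\gamma)=\frac d2\log(1+\gamma)+\frac12(\|X_0\|^2-\|\xi\|^2/v)$. The vectors $X_0\pm\xi/\sqrt v$ are independent, with covariances $2(1\pm\sqrt v)I$. So $\log W$ has the law of
\[
\lambda(\gamma)=\log\frac wN+\frac d2\log(1+\gamma)+\zeta\sqrt{\frac\gamma{1+\gamma}},
\]
where $\zeta$ is the inner product of two independent standard Gaussian vectors.

Fix $w$ and let $d\to\infty$. With probability $1-O(e^{-c d^{1/3}})$ we have $|\zeta|\le d^{2/3}$. On this event, the following hold uniformly:
\begin{itemize}
\item $|\lambda(\gamma)|\gtrsim d$ outside $(1/2,2)$;
\item $\lambda'(\gamma)=(1+o(1))\,vd/2$ on $[1/2,2]$;
\item $\lambda$ vanishes at a point $1+o(1)$.
\end{itemize}
Also $\int_{\gamma_T}^{\gamma_1}\gamma^2v^3\,\dd\gamma\le1+d^{1/4}$. Change variables to $z=\lambda(\gamma)$ on $[1/2,2]$, and note that $2\gamma^2v^2=1/2$ at $\gamma=1$. By dominated convergence, every continuous $\phi$ with $|\phi(z)|\lesssim e^{-|z|}$ satisfies
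\[
d\int_{\gamma_T}^{\gamma_1}\gamma^2v^3\,\E\phi(\log W)\,\dd\gamma\longrightarrow\frac12\int_\R\phi(z)\,\dd z .
\]
Apply this to $\phi=\chi$ and to $\phi(z)=e^{-|z|}$, for which $\E\phi(\log W)=\omega$. By \eqref{eq:reduce} and \eqref{eq:one},
\[
\E\cJ=-\frac w{1+w}\Bigl(\frac1{30}+O(w)\Bigr)d^2+o(d^2).
\]
Fix $w$ small enough that the bracket is at least $1/60$. Then $\E\cJ\le-c'd^2$ for an absolute $c'>0$ and all large $d$.

By \eqref{eq:rep}, the variable $\langle\kappa_\gamma,\nabla^3U\rangle$ has $L^2$ norm $O((vd)^3)$. Hence $\|\cJ\|_{L^2}\lesssim d^{13/4}$. The event $\frac1N\sum_n\|x_n\|^2>2d$ has probability at most $e^{-cd}$, so it contributes $o(1)$ to $\E\cJ$. Some code therefore has both $\E_{Q_0}\|X_0\|^2\le2d$ and $\cJ\le-c'd^2/2$. For this code, \eqref{eq:tt} and $h=L/(T-1)$ prove the theorem. \qed

\section{Proof of Theorem~\ref{thm:mask}}

\subsection{Bounding the ELBO Gap}

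Define the entropy profile $e_j=H(X_0^{\pi(j)}\,|\,X_0^{\pi(1)},\dots,X_0^{\pi(j-1)},\pi)$. It is nonincreasing in $j$, because $\pi$ is uniform and conditioning reduces entropy. Put $\nabla_i=e_i-e_{i+1}\ge0$ for $1\le i<d$. The chain rule gives
\[
\mathrm{TC}=\sum_i(d-i)\nabla_i,\qquad\mathrm{DTC}=\sum_ii\,\nabla_i .
\]
With $k=\lfloor d/2\rfloor$, it also gives
\[
\cI=\sum_{j=1}^k(e_j-e_{j+d-k})=\sum_i\min\{i,d-i\}\,\nabla_i\le\min\{\mathrm{TC},\mathrm{DTC}\}.
\]

The gap of a step from $n$ to $n'$ revealed tokens is the conditional total correlation of the new tokens. It equals
\[
\sum_{j=n+1}^{n'}(e_{n+1}-e_j)=\sum_{n<i<n'}(n'-i)\nabla_i .
\]
For our schedule and $n<i<n'$, we have $n'-i\le\eta n\le\eta i$. We also have
\[
n'-i\le\eta(d-n-1)-(i-n-1)\le\eta(d-i).
\]
Hence $\cG(Q_0)\le\eta\,\cI(Q_0)$ for every target.

Each step reveals at least $\frac\eta2\min\{n+1,d-n\}$ tokens. So $n+1$ grows by a factor of at least $1+\eta/2$ per step during the first half, and $d-n$ is multiplied by at most $1-\eta/2$ per step during the second half. Thus $T\lesssim\log(2d)/\eta$.

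\subsection{Proof of Part (i)}

If $\dd Q_0'/\dd Q_0\le2$, then $Q_0=\frac12Q_0'+\frac12Q_0''$ for some law $Q_0''$. Let $\Theta$ be the fair bit that selects the component. For every set $S$ of positions,
\[
\tfrac12I_{Q_0'}(X_0^S;X_0^{S^c})\le I(X_0^S;X_0^{S^c}\,|\,\Theta)\le I_{Q_0}(X_0^S;X_0^{S^c})+\log2 .
\]
So we may take $\bG=2\eta(\cI+1)$. The kernels are regular by Lemma~\ref{lem:families}(d), and the initial state $X_T=\pi$ is sampled exactly. Theorem~\ref{thm:main} gives the claim.

\subsection{Proof of Part (ii)}

Let the target consist of $k$ pairs of equal uniform bits and $d-2k$ further uniform bits, all independent otherwise. Then $\cI\le\mathrm{TC}=k\log2\le k$.

Say that a pair collides if both of its positions are revealed in the same step. If the steps have sizes $b_1,\dots,b_T$, a given pair collides with probability
\[
p=\frac{\sum_tb_t(b_t-1)}{d(d-1)}\ge\frac{d/T-1}{d-1}\ge\frac1{2T}.
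\]
Two given pairs both collide with probability at most $p^2d(d-1)/((d-2)(d-3))\le6p^2$. By the second moment method, some pair collides with probability at least
\[
\frac{(kp)^2}{kp+6(kp)^2}\ge\frac17\min\{1,kp\}.
\]
Before the first step with a collision, the revealed tokens are consistent with the target. In that step, the two bits of a colliding pair are drawn independently and disagree with probability $1/2$. The output then lies outside the support of $Q_0$. Hence $\TV(Q_0,P_0)\ge\frac1{28}\min\{1,k/T\}$. \qed

\end{document}
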